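# How Little the Spectral Noise Can Reveal about a Block Markov Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

A block Markov chain (BMC) describes sequential data through $K$ clusters of states. One way to evaluate such a model is to inspect its *spectral noise*: the singular value histograms of the frequency matrix $\hat N$ and the normalized Laplacian $\hat L$. Both have known limits when the path length is proportional to the square of the number of states.

These limits lose information when several clusters contribute identically to them. One might hope that little is lost when the clusters are *distinguishable*, meaning that their contributions are pairwise different.

We show that almost everything can still be lost. For every large $K$, we construct BMCs with clusters distinguishable for $\hat N$ whose two limiting histograms together fix only $O(K\log K)$ of the $(K-1)^2$ transition parameters. For a single histogram we find the exact rate. Given the equilibrium distribution, rationally independent cluster proportions, and distinguishable clusters, the least number of parameters that it can fix is $K\log_2K+\frac12K\log_2\log_2K+O(K)$.

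## 1 Introduction

Clusters found in real sequential data come without a ground truth, so it is hard to decide whether the model behind them is appropriate. For BMCs [2], Van Werde, Senen-Cerda, Kosmella and Sanders [1] propose comparing the bulk of the singular values with its theoretical limit. They use the limit for $\hat N$ from [3] and derive one for $\hat L$, since the equilibrium distribution tends to dominate the spectrum of $\hat N$. They read a good match as support for the model, and a quarter-circular law for $\hat L$ as consistent with independent observations.

How much this tool can identify depends on how many models share a histogram. If the variance profile of the matrix has constant row and column sums, for instance, then all clusters contribute identically and the limit is a quarter circle. Such degeneracies are easy to exclude by requiring distinguishable clusters. Two questions remain:

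1. Do the two histograms together identify a BMC with distinguishable clusters?
2. How many parameters is a histogram guaranteed to fix?

### 1.1 Contributions

We hold the cluster proportions and the equilibrium distribution fixed, which leaves $(K-1)^2$ transition parameters. The number of parameters that a histogram *fixes* is the codimension of a largest family of chains sharing it.

Theorem 2 answers the first question negatively. For large $K$, it gives a family of codimension $(3+o(1))K\log_2K$ on which both limiting histograms are constant. Its clusters are distinguishable for $\hat N$, and its Laplacian histogram is that of independent observations.

Theorem 3 answers the second question, for either matrix, when the clusters are distinguishable and their proportions are linearly independent over $\mathbb Q$. An example and a lower bound agree up to $O(K)$ parameters.

### 1.2 Summary of the mechanism

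Each cluster contributes a power series to the limiting law. A linear relation among these series gives a direction in which the transition matrix can move unnoticed. We make the series proportional to the degree-$r$ divisors of one polynomial. There are about $4^r$ of these, but they span only $r+1$ dimensions. Conversely, Bézout's theorem shows that roughly $4^r$ distinct series is the most that such a span can hold.

### 1.3 Related literature

**Limiting laws.** The laws studied here were derived in [1, 3]. They solve a quadratic vector equation, for which [4] is a general reference.

**Profiles with the same law.** The moments of such laws are sums of tree densities of the variance profile [5]. Fractionally isomorphic profiles have equal tree densities [6], and hence equal laws. This explains the degeneracy mentioned above, in which clusters contribute identically.

The closest inverse result that we know is [7]. It shows that matrices supported on Young diagrams have the same limiting law exactly when the diagrams have the same diagonal profile. We know of no earlier bound on the dimension of isospectral families with distinguishable clusters, and no earlier treatment of $\hat N$ and $\hat L$ jointly.

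**Borrowed ideas.** Lemma 5 is a variant of the determinant identity behind the superposition of random spectra [8, 9]. The residue argument in Appendix D.2 comes from Liouville's theory of integration [10].

### Structure of this paper

Section 2 formulates the problem and Section 3 recalls the limiting laws. Section 4 states the results and Section 5 concludes. The proofs are in the appendices.

## 2 Problem formulation

Partition $[n]$ into clusters $\mathcal V_1,\dots,\mathcal V_K$ with $\#\mathcal V_i/n\to\alpha_i>0$. Let $p$ be an ergodic $K\times K$ stochastic matrix with equilibrium distribution $\pi$. The BMC moves from a state in $\mathcal V_i$ to a given state in $\mathcal V_j$ with probability $p_{ij}/\#\mathcal V_j$.

Observe a stationary path of length $\ell=(\lambda+o(1))n^2$, where $\lambda>0$. Let $\hat N_{xy}$ count the transitions from $x$ to $y$, and put

$$\hat L_{xy}=\hat N_{xy}\Big/\sqrt{\textstyle\sum_z\hat N_{xz}\sum_z\hat N_{zy}},$$

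with $\hat L_{xy}=0$ if $\hat N_{xy}=0$.

Fix $\alpha$, $\pi$ and $\lambda$. A *family* is a $C^1$ submanifold of the $(K-1)^2$-dimensional set of ergodic matrices $p$ with equilibrium $\pi$. It is *isospectral* for $\hat N$ if all its members give the same limiting singular value distribution of $\hat N/\sqrt n$. The definition for $\hat L$ uses $\sqrt n\hat L$.

## 3 Preliminaries

### 3.1 Limiting laws

Put $D=\operatorname{diag}(\alpha)$, $F_{ij}=\lambda\pi_ip_{ij}$ and $F_i=\sum_jF_{ij}$. The *profiles* of the two matrices are

$$S^N_{ij}=\frac{F_{ij}}{\alpha_i\alpha_j},\qquad S^L_{ij}=\frac{F_{ij}}{F_iF_j}.$$

For fixed $\alpha,\pi,\lambda$, both are injective linear functions of $p$. Every positive matrix $F$ whose row sums equal its column sums defines a BMC.

**Proposition 1** ([3] for $\hat N$, [1] for $\hat L$). *The empirical singular value distribution of $\hat N/\sqrt n$, or of $\sqrt n\hat L$, converges weakly in probability to a compactly supported law $\nu$. Let $S$ be the corresponding profile. The symmetrization of $\nu$ has Stieltjes transform $\frac12\sum_i\alpha_i(a_i+a_{K+i})$, where the $a_i:\mathbb C^+\to\mathbb C^-$ are the unique analytic solutions of*

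$$a_i^{-1}=z-\sum_jS_{ij}\alpha_ja_{K+j},\qquad a_{K+i}^{-1}=z-\sum_jS_{ji}\alpha_ja_j.$$

### 3.2 Cluster series

Near $z=\infty$ write $za_i=u_i(t)$ and $za_{K+i}=v_i(t)$ with $t=z^{-2}$. Then

$$u_i^{-1}=1-t(SDv)_i,\qquad v_i^{-1}=1-t(S^{\mathsf T}Du)_i.\tag{1}$$

Comparing coefficients shows that (1) has a unique formal power series solution for any real matrix $S$. Its coefficients are polynomials in $S$, and $u=v$ if $S$ is symmetric. We call $u$ and $v$ the *cluster series*. The even moments of $\nu$, which determine $\nu$, are generated by

$$M(t)=\sum_i\alpha_iu_i=\sum_i\alpha_iv_i=1+t\,u^{\mathsf T}DSDv.\tag{2}$$

The clusters are *distinguishable* for the given matrix if $u_1,\dots,u_K$ are pairwise distinct. For $\hat N$, it suffices that the ratios $\pi_i/\alpha_i$ are distinct. Changing $\lambda$ only rescales $t$, so an example for one $\lambda$ is an example for all.

Uniqueness in (1) has the following consequence:

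$$S+E\text{ has the same cluster series as }S\iff EDv=0\text{ and }E^{\mathsf T}Du=0.\tag{3}$$

### 3.3 An example with three clusters

Take $\alpha=(\frac13,\frac13,\frac13)$, $\lambda=12$ and $-1<s<1$. Obtain $p$ by normalizing the rows of

$$S^ND=\begin{pmatrix}5+s&4+s&6-2s\\4+s&3+s&2-2s\\6-2s&2-2s&4+4s\end{pmatrix}.$$

Then $\pi=(15,9,12)/36$, so the clusters are distinguishable. At $s=0$, put $\xi=1-4t(u_1+u_2+u_3)$. Equation (1) reads

$$\xi u_1=1+tu_1(u_1+2u_3),\quad \xi u_2=1-tu_2(u_2+2u_3),\quad \xi u_3=1+2tu_3(u_1-u_2).$$

Hence $\delta=u_1+u_2-2u_3$ satisfies $\xi\delta=t(u_1-u_2)\delta$, which forces $\delta=0$. By (3), the limiting law for $\hat N$ does not depend on $s$, although $p_{33}$ ranges over $(0,\frac23)$.

## 4 Results

Let $r$ be the least integer with $\binom{2r}{r}\ge K$. By Stirling's formula,

$$2r=\log_2K+\tfrac12\log_2\log_2K+O(1).$$

### 4.1 Both histograms

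**Theorem 2.** *For all sufficiently large $K$ and every $\lambda>0$, there are $\alpha$, $\pi$ and a convex family of positive matrices $p$, of dimension $(K-3r-2)^2$, with the following properties.*

1. *For $\hat N$, all members have the same cluster series, and the clusters are distinguishable.*
2. *For $\hat L$, every member has the quarter-circular law on $[0,2/\sqrt\lambda]$ as its limit.*

*In particular, the family is isospectral for both matrices.*

**Conclusion.** A $0$th-order BMC has $p_{ij}=\pi_j$ and $S^L_{ij}=1/\lambda$, so it has the law in part 2. A chain can therefore match both predicted histograms, look independent to the Laplacian, and still have all but $O(K\log K)$ of its parameters undetermined.

### 4.2 One histogram

Call $\alpha$ *rationally independent* if its entries are linearly independent over $\mathbb Q$. This holds for almost every $\alpha$.

**Theorem 3.** *Let $K\ge12$ and $\lambda>0$, and choose either $\hat N$ or $\hat L$. Consider families whose members all have distinguishable clusters for that matrix.*

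1. *For some rationally independent $\alpha$ and some $\pi$, there is a convex isospectral family of positive matrices of dimension $(K-r-1)^2$.*
2. *If $\alpha$ is rationally independent, then every isospectral family has dimension at most $K^2-2rK+4r^2$.*
3. *For arbitrary $\alpha$, every family with constant cluster series has dimension at most $(K-r)^2$.*

**Conclusion.** By parts 1 and 2, the smallest codimension under rational independence is $2rK+O(K)$, which is the rate in the abstract. By part 3, the codimension in Theorem 2 is optimal up to a factor $3+o(1)$ among families with its first property.

## 5 Conclusions

Requiring distinguishable clusters does not make the spectral noise identify a BMC, even if both histograms are used. For one histogram and rationally independent proportions, it guarantees about $K\log_2K$ parameters and no more.

These are worst-case statements about limiting laws. They do not concern the leading singular values or the sample path itself. We also make no claim that the clusters in the large examples are balanced or well separated.

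Two questions are left open. We do not know whether the factor $3$ for two histograms can be removed, or whether rational independence can be dropped from part 2 of Theorem 3.

## Overview of the appendices

Appendix A builds profiles from polynomials. Appendix B proves Theorem 2. Appendix C proves part 1 of Theorem 3, and Appendix D proves parts 2 and 3.

## A Profiles from polynomials

Let $\mathcal P_R$ be the space of real polynomials of degree at most $R$. We use unnormalized weights $\alpha_i>0$ in the constructions. This is harmless, because replacing $(\alpha,S)$ by $(\alpha/Z,ZS)$ does not change (1).

**Lemma 4.** *Let $Q$ and $H$ be real monic polynomials of degrees $2R+1$ and $R+1$. Let $f_1,\dots,f_m$, with $m\le K$, be distinct monic divisors of $Q$ of degree $R$ that span $\mathcal P_R$. Suppose that*

$$\sum_{i\le m}\alpha_i\,f_i\otimes(H-Q/f_i)\quad\text{is a symmetric tensor.}\tag{4}$$

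*Then there is a symmetric $m\times m$ matrix $G$, depending continuously on these data, such that*

$$\sum_{j\le m}G_{ij}\alpha_jf_j=H-Q/f_i.\tag{5}$$

*Let $S$ be any symmetric $K\times K$ matrix for which the first $m$ rows of $S-(G\oplus0)$ are equal. Then $u_1,\dots,u_m$ are distinct. Moreover, $S+E$ has the same cluster series as $S$ whenever $E$ is supported on $[m]^2$ and*

$$\sum_jE_{ij}\alpha_jf_j=0=\sum_jE_{ji}\alpha_jf_j\quad\text{for all }i.\tag{6}$$

*These matrices $E$ form a space of dimension $(m-R-1)^2$.*

*Proof.* Let $X$ and $Y$ have as rows the coefficient vectors of $\alpha_if_i$ and $H-Q/f_i$. Then $X$ has full column rank $R+1$, and $X^{\mathsf T}Y$ is symmetric by (4). With $X^+=(X^{\mathsf T}X)^{-1}X^{\mathsf T}$, the matrix

$$G=YX^++(YX^+)^{\mathsf T}-(X^+)^{\mathsf T}X^{\mathsf T}YX^+$$

is symmetric and satisfies $GX=Y$. This is (5).

For $i\le m$, equation (1) has the form $u_i^{-1}=\xi-t\sum_{j\le m}G_{ij}\alpha_ju_j$, where $\xi=1+O(t)$ does not depend on $i$. So $\tilde u_i=\xi u_i$ and $\tilde t=t/\xi^2$ satisfy

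$$\tilde u_i^{-1}=1-\tilde t\sum_{j\le m}G_{ij}\alpha_j\tilde u_j.$$

By (5), this system is also solved by

$$\tilde u_i=\frac{H(y)f_i(y)}{Q(y)},\qquad \tilde t=\frac{Q(y)}{H(y)^2}=y^{-1}+O(y^{-2}).$$

Inverting the last relation expresses $y$ as a nonconstant Laurent series in $t$. By uniqueness of power series solutions, $u_i$ equals $f_i(y)$ times a nonzero factor independent of $i$. The $u_i$ with $i\le m$ therefore satisfy exactly the same linear relations as the $f_i$. The remaining claims follow from (3). ∎

Take interlacing points $a_1<b_1<\dots<a_r<b_r$, and put $A=\{a_j\}$ and $B=\{b_j\}$. For an $r$-subset $C$ of $A\cup B$, write $C^c$ for its complement and $q_C(y)=\prod_{\theta\in C}(y-\theta)$. Interlacing gives

$$q_A(b)/q_B'(b)>0\quad(b\in B),\qquad q_B(a)/q_A'(a)<0\quad(a\in A).\tag{7}$$

**Lemma 5.** *If $2(r+1)^2+2\le J\le\binom{2r}r$, then there are a collection $\mathcal C$ of $J$ subsets of size $r$, including $A$ and $B$, and weights $\gamma_C>0$ such that*

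$$\sum_{C\in\mathcal C}\gamma_C\,q_C\otimes q_{C^c}=q_A\otimes q_B+q_B\otimes q_A.\tag{8}$$

*Proof.* First use all $r$-subsets. List the points as $\theta_1<\dots<\theta_{2r}$, and let $e(y)=(1,y,\dots,y^r)^{\mathsf T}$. Consider the determinant with columns

$$\binom{e(\theta_l)}{(-1)^le(\theta_l)}\quad(1\le l\le2r),\qquad\binom{e(y)}{0},\qquad\binom{0}{e(y')}.$$

Expand it along the top $r+1$ rows. The factors $(-1)^l$ cancel the signs in the Laplace expansion. Up to an overall sign, the result is

$$\sum_C\Delta(C)\Delta(C^c)\,q_C(y)q_{C^c}(y'),$$

where $\Delta>0$ denotes the Vandermonde determinant.

Now replace the two blocks of rows by their sum and difference, and expand again. Only two terms survive, giving a constant multiple of $q_A(y)q_B(y')+q_B(y)q_A(y')$. Comparing leading coefficients gives (8) with positive weights.

To reduce the collection, choose a basis from the tensors $q_C\otimes q_{C^c}$ for their span, and keep those terms. By Carathéodory's theorem, the sum of the other terms is a positive combination of at most $(r+1)^2$ of them. This leaves at most $2(r+1)^2$ sets. Any further set can be added with a small positive weight, compensated on the basis terms. ∎

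## B A family with two constant histograms

We prove Theorem 2. Fix interlacing sets $A,B\subset(-1,1)$. For large $K$, Lemma 5 applies with $J=K-3r-1$.

### B.1 The polynomials

For a large constant $c$, define

$$w(y)=\frac{y^3-3y}{1+y/c},\qquad P_C(y)=(1+y/c)^r\,q_C(w(y))=\prod_{\theta\in C}\bigl(y^3-3y-\theta(1+y/c)\bigr).$$

The polynomial $P_C$ is monic of degree $3r$. Two of its features do not depend on $C$:

$$P_C(y)=y^{3r}+O(y^{3r-2}),\qquad P_C(-c)=\Pi:=(3c-c^3)^r.\tag{9}$$

Put $Q=(y+3)P_AP_B$ and $H=(y+1)P_A$.

When $c$ is large or infinite, each cubic factor has one root in each of $(-2,-1)$, $(-1,1)$ and $(1,2)$. The signs of $w'$ at these roots are $+,-,+$. Let $\mathcal X$ be the set of the $3r+1$ distinct roots of $(y+3)P_B$. The polynomials

$$f_x=\frac{(y+3)P_B}{y-x}\qquad(x\in\mathcal X)$$

form a basis of $\mathcal P_{3r}$, and $f_{-3}=P_B$.

Write $P_A=\sum_xn_xf_x$. Leading coefficients give $\sum_xn_x=1$. The $n_x$ are the residues of $P_A/((y+3)P_B)$, so

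$$n_{-3}=\frac{P_A(-3)}{P_B(-3)}>0,\qquad n_x=\frac{q_A(b)}{q_B'(b)\,w'(x)\,(x+3)}\quad\text{if }w(x)=b\in B.$$

By (7), $n_x$ is nonzero and is negative exactly when $|x|<1$.

### B.2 The weights

Using $(y-1)f_x=(y+3)P_B+(x-1)f_x$, we obtain

$$H-Q/f_x=(x+1)P_A,\qquad H-Q/P_A=2P_A+\sum_xn_x(x-1)f_x.$$

Give $P_A$ weight $1$, and give $f_x$ weight $n_x(x-1)/(x+1)$, which is positive. The tensor in (4) is then

$$2P_A\otimes P_A+\sum_xn_x(x-1)(f_x\otimes P_A+P_A\otimes f_x),$$

which is symmetric.

We now add many more clusters without changing this tensor. Taking leading coefficients in the second factor of (8) gives $\sum\gamma_Cq_C=q_A+q_B$. Substituting $w$ in this identity and in (8) gives

$$\sum_{C\in\mathcal C}\gamma_CP_C=P_A+P_B,\qquad\sum_{C\in\mathcal C}\gamma_CP_C\otimes P_{C^c}=P_A\otimes P_B+P_B\otimes P_A.$$

Since $Q/P_C=(y+3)P_{C^c}$, the tensor is unchanged if we add $\varepsilon\gamma_C$ to the weight of each $P_C$ and subtract $\varepsilon$ from the weights of $P_A$ and $P_B$. Fix $\varepsilon>0$ small enough that all weights have positive limits as $c\to\infty$.

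The $P_C$ with $C\in\mathcal C$ and the $f_x$ with $x\ne-3$ are $m=J+3r=K-1$ distinct polynomials. Label them $f_1,\dots,f_m$ and their weights $\alpha_1,\dots,\alpha_m$. Lemma 4, with $R=3r$, provides a matrix $G$ that stays bounded as $c\to\infty$.

### B.3 The Laplacian

Set $x_i=x$ if the $i$th polynomial is $f_x$, and $x_i=-3$ if it is some $P_C$. Put $d_i=c+x_i$ and $d_0=c-3$. By (9),

$$f_i(-c)=\Pi\,d_0/d_i,\qquad(H-Q/f_i)(-c)=\Pi\,(x_i+1),$$

and the coefficient of $y^{3r}$ in $H-Q/f_i$ is $x_i+1$. Taking this coefficient in (5), and evaluating (5) at $-c$, we find

$$\sum_{j\le m}G_{ij}\alpha_j=x_i+1=\sum_{j\le m}G_{ij}\alpha_j\frac{d_0}{d_j}.\tag{10}$$

Add a last cluster with $\alpha_K=1$ and

$$d_K=d_0+(c-1)\sum_{j\le m}\alpha_j\Bigl(\frac{d_0}{d_j}-1\Bigr).$$

Then $d_K=c+O(1)$. Also $d_K<d_0\le d_j$ for $j\le m$, since $x_j\ge-3$ with strict inequality for some $j$.

Put $\beta_i=c-1$ for $i\le m$ and $\beta_K=d_K$. The choice of $d_K$ ensures that $\sum_{j\le K}\alpha_j\beta_j(d_0/d_j-1)=0$. Define

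$$S=(G\oplus0)+\frac{\beta\beta^{\mathsf T}}{\sum_j\alpha_j\beta_j}.$$

This matrix is positive for large $c$. By (10), for every $i\le K$,

$$\sum_jS_{ij}\alpha_j=d_i,\qquad\sum_jS_{ij}\frac{\alpha_j}{d_j}=\frac{d_i}{d_0}.\tag{11}$$

Lemma 4 shows that $u_1,\dots,u_m$ are distinct. The series $u_K$ differs from all of them because $u_i=1+d_it+O(t^2)$.

Consider the positive matrices $S+E$ with $E$ as in (6). They form a convex set of dimension $(K-3r-2)^2$ with constant cluster series. Taking leading coefficients in (6), and evaluating (6) at $-c$, shows that (11) holds for $S+E$ and for its transpose.

Normalize the weights. The matrix $F=D(S+E)D$ has row and column sums $\alpha_id_i$. It therefore defines a BMC with $S^N=S+E$, whose $\pi$ and $\lambda$ do not depend on $E$. This proves part 1.

Multiplying the second identity in (11) by $\alpha_i$ and summing gives $\lambda=\sum_i\alpha_id_i=d_0$. The Laplacian profile is $S^L_{ij}=(S+E)_{ij}/(d_id_j)$. By (11), all its $\alpha$-weighted row and column sums equal $1/\lambda$. Hence all its cluster series equal the solution of $u=1+tu^2/\lambda$, which generates the moments of the stated quarter-circular law. This proves part 2. ∎

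## C The optimal family for one histogram

We prove part 1 of Theorem 3. Take positive interlacing sets $A,B$ and put $Q=yq_Aq_B$. Choose $K$ subsets of size $r$, including $B$ and its $r^2$ *neighbours* $(B\setminus\{b\})\cup\{a\}$. This is possible for $K\ge12$. The corresponding polynomials $q_C$ span $\mathcal P_r$.

### C.1 The weights

Put $g_C=y(q_A-q_{C^c})\in\mathcal P_r$ and $\bar q=\sum\alpha_Cq_C$. For $H=yq_A+h$ with $h\in\mathcal P_r$, condition (4) becomes

$$\Omega+\bar q\wedge h=0,\qquad\text{where }\Omega=\sum_C\alpha_C\,q_C\wedge g_C.$$

Such an $h$ exists exactly when $\Omega$ vanishes in $\Lambda^2(\mathcal P_r/\mathbb R\bar q)$. We identify this quotient with $\mathbb R^B$ as follows: subtract a multiple of $\bar q$ to remove the $y^r$ term, evaluate at each $b\in B$, and divide by $b\,q_A(b)$.

Let $\rho_b=q_B'(b)/(b\,q_A(b))$, which is positive by (7). Give $B$ weight $1$, give the neighbour indexed by $(b,a)$ weight

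$$\frac{\eta\,X_{ba}}{(b-a)^2\rho_b},$$

and give every other set $C$ weight $\eta\zeta_C$. Since $g_B=0$, the image of $\Omega/\eta$ in $\Lambda^2\mathbb R^B$ is analytic in $X$, $\eta$, $\zeta$ and the points, near $\eta=0$.

At $\eta=0$ we have $\bar q=q_B$. For the neighbour $(b,a)$,

$$q_C=q_B\frac{y-a}{y-b}\ \mapsto\ (b-a)\rho_b\,e_b,\qquad g_C=yq_A\frac{b-a}{y-a}\ \mapsto\ (b-a)\sum_{b'}\frac{e_{b'}}{b'-a},$$

where $(e_b)$ is the standard basis. At $\eta=0$ and $\zeta=0$, the image of $\Omega/\eta$ is therefore

$$\sum_{b,b'}\Bigl(\sum_a\frac{X_{ba}}{b'-a}\Bigr)e_b\wedge e_{b'}.\tag{12}$$

This linear map of $X$ is surjective, because the Cauchy matrix $(1/(b'-a))$ is invertible.

Take $X^0_{ba}=-q_B(a)/q_A'(a)$, which is positive by (7). The partial fraction expansion of $q_B/q_A$, evaluated at $b'$, shows that every inner sum in (12) equals $1$. So (12) vanishes at $X^0$. The implicit function theorem gives a positive solution $X$ that is analytic in $\eta$, $\zeta$ and the points, with $X=X^0$ when $\eta=0$ and $\zeta=0$. Small positive $\eta$ and $\zeta$ give positive weights satisfying (4).

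### C.2 Rational independence

We claim that the weights are linearly independent as functions of these parameters. Suppose that a linear combination vanishes identically. Setting $\eta=0$ shows that the coefficient of $\alpha_B$ is zero. Dividing by $\eta$, and setting $\eta=0$ and $\zeta=0$, leaves an identity of rational functions:

$$\sum_{a,b}n_{ba}\,\frac{b\prod_{a'\ne a}(b-a')\prod_{b'\ne b}(a-b')}{q_A'(a)\,q_B'(b)}=0.$$

Substitute $a_{\sigma(j)}=b_j$ for a permutation $\sigma$. The identity becomes $\sum_jn_{b_j,a_{\sigma(j)}}b_j=0$ for all values of the $b_j$. Thus every $n_{ba}$ is zero. The remaining weights $\eta\zeta_C$ are clearly independent, which proves the claim.

By analyticity, each nontrivial integer relation holds only on a null set of parameters. We choose parameters outside the union of these countably many sets.

### C.3 The chains

Apply Lemma 4 with $m=K$ and $R=r$. Let $S=G+c\mathbf 1\mathbf 1^{\mathsf T}$, with $c$ large enough that $S$ is positive. The positive matrices $S+E$ satisfying (6) form a convex set of dimension $(K-r-1)^2$. They share the same cluster series, and the clusters are distinguishable.

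For $\hat N$, take $F=D(S+E)D$. Leading coefficients in (6) show that its row and column sums are those of the symmetric matrix $DSD$. Its profile $S^N$ is $S+E$.

For $\hat L$, put $\omega_C=\alpha_C\prod_{\theta\in C}\theta>0$. Evaluate (5) and (6) at $y=0$, where every $Q/q_C$ vanishes. This gives

$$(S+E)\omega=(S+E)^{\mathsf T}\omega=\kappa\mathbf 1$$

for a constant $\kappa>0$ independent of $E$. Then $F=\kappa^{-2}\operatorname{diag}(\omega)(S+E)\operatorname{diag}(\omega)$ has row and column sums $\omega/\kappa$. Its profile $S^L$ is $S+E$.

In both cases $\pi$ and $\lambda$ do not depend on $E$. ∎

## D The lower bound on the number of fixed parameters

We identify a family with its manifold of profiles. Let $U$ and $V$ be the complex spans of the $u_i$ and of the $v_i$, with dimensions $k$ and $k'$.

The Jacobian of (1) is invertible at its power series solution. The cluster series are therefore algebraic over $\mathbb C(t)$, and any finitely many of them lie in the function field of a compact Riemann surface.

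### D.1 Counting cluster series

**Lemma 6.** *There are at most $\binom{k+k'-1}{k'}$ pairs $(f,g)\in U\times V$ with $f(1-tg)=1$. If the clusters are distinguishable, then $k+k'\ge2r$.*

*Proof.* Both $f\in U$ and $1/f\in\mathbb C+tV$ lie in fixed finite-dimensional spaces. Their poles are thus bounded by a fixed divisor, so $f$ has finitely many possible divisors. Its divisor and the value $f(0)=1$ determine $f$, and $f$ determines $g$. Hence there are finitely many pairs.

Inside $\{f\in U:f(0)=1\}\times V\cong\mathbb C^{k-1}\times\mathbb C^{k'}$, these pairs are cut out by equations of degree at most one in each factor. They are therefore isolated points of a linear section of the Segre variety $\mathbb P^{k-1}\times\mathbb P^{k'}$, which has degree $\binom{k+k'-1}{k'}$. The number of irreducible components of an intersection of projective varieties is at most the product of their degrees [11, Example 12.3.1]. This proves the first claim.

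By (1), distinguishable clusters supply $K$ such pairs. If $k+k'\le2r-1$, then $K\le\binom{2r-2}{r-1}$, contrary to the definition of $r$. ∎

By (3), the profiles with given cluster series lie in an affine space of dimension

$$(K-k)(K-k')\le\Bigl(K-\frac{k+k'}2\Bigr)^2\le(K-r)^2.$$

This proves part 3 of Theorem 3.

### D.2 What the histogram determines

For the rest of the proof, let $\alpha$ be rationally independent and let $\mathcal F$ be an isospectral family with distinguishable clusters.

**Lemma 7.** *Each product $u_iv_i$ is constant on $\mathcal F$.*

*Proof.* Put $W=u^{\mathsf T}DSDv$. Differentiating (1) in $t$ and using (2) gives

$$\sum_i\alpha_i\Bigl(\frac{u_i'}{u_i}+\frac{v_i'}{v_i}\Bigr)=2W+tW'=M'+\frac{M-1}{t}.$$

The right side is constant on $\mathcal F$. For two members, let $h_i$ be the ratio of their products $u_iv_i$. Then $\sum_i\alpha_i\,dh_i/h_i=0$.

Taking residues gives $\sum_i\alpha_i\operatorname{ord}_P(h_i)=0$ at every point $P$ of the Riemann surface. Rational independence forces all these orders to vanish. So each $h_i$ is constant, and $h_i(0)=1$. ∎

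### D.3 Families with a large span

Suppose that some member $S$ has $\max(k,k')\ge2r$. Let $E$ be tangent to $\mathcal F$ at $S$, and let dots denote derivatives in the direction $E$. From (1),

$$t(EDv)_i=\frac{\dot u_i}{u_i^2}-t(SD\dot v)_i,\qquad t(E^{\mathsf T}Du)_i=\frac{\dot v_i}{v_i^2}-t(S^{\mathsf T}D\dot u)_i.$$

By Lemma 7, $\dot u_i/u_i=-\dot v_i/v_i$. The vectors $\dot u$ and $\dot v$ therefore vanish to the same order in $t$, possibly infinite. The displayed equations show that $tEDv$ and $tE^{\mathsf T}Du$ both vanish to exactly that order.

Let $U_j,V_j\subseteq\mathbb R^K$ be spanned by the first $j$ Taylor coefficients of $Du$ and $Dv$, with dimensions $k_j$ and $k_j'$. We have shown that, on the tangent space,

$$EV_j=0\iff E^{\mathsf T}U_j=0.$$

On that space, the restriction map $E\mapsto E|_{V_j}$ has rank at most $Kk_j'$. Its kernel has dimension at most $(K-k_j)(K-k_j')$. Thus

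$$\dim\mathcal F\le K^2-Kk_j+k_jk_j',$$

and the same bound holds with $k_j$ and $k_j'$ exchanged.

As $j$ grows, $\max(k_j,k_j')$ increases from $0$ to $\max(k,k')$ in steps of at most one. Choose $j$ where it equals $2r$. This gives $\dim\mathcal F\le K^2-2rK+4r^2$.

### D.4 Families with small spans

Suppose instead that $k,k'<2r$ for all members. Both dimensions are lower semicontinuous, so they are constant near a member that maximizes $k+k'$. On a smaller neighbourhood, fixed index sets $I$ and $I'$ give bases $(u_i)_{i\in I}$ of $U$ and $(v_j)_{j\in I'}$ of $V$. For $i\in I$ and $j\in I'$, write

$$u_i^{-1}=1-t\sum_{l\in I'}c_{il}v_l,\qquad v_j^{-1}=1-t\sum_{l\in I}c'_{jl}u_l.$$

These $2kk'$ coefficients are $C^1$ functions on the neighbourhood, by Cramer's rule. They determine the two bases, by uniqueness of power series solutions, and hence determine $U$ and $V$.

Given $U$ and $V$, Lemma 6 and its counterpart for $v$ leave finitely many possibilities for $(u,v)$. By (3), each fibre of the coefficient map thus lies in finitely many affine spaces of dimension $(K-k)(K-k')$. By the constant rank theorem, some fibre contains a manifold of dimension at least $\dim\mathcal F-2kk'$. With $s=k+k'$, we obtain

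$$\dim\mathcal F\le(K-k)(K-k')+2kk'\le K^2-Ks+\tfrac34s^2.$$

Here $2r\le s\le4r$, and the right side is convex in $s$. At both endpoints it is at most $K^2-2rK+4r^2$, because $K\ge4r$ whenever $K\ge12$. This proves part 2 of Theorem 3. ∎
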